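# FACTOR REDUCTION FOR LARGE CREDIT PORTFOLIOS WITH ARBITRARY CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many independent Gaussian factors are needed to reproduce the default risk of a portfolio with a Gaussian copula. Let the individual default probabilities lie in $[p,1/2]$, and let $w$ be the probability of at least one default. For given thresholds and exposures, we construct a model with the same individual default probabilities and $O(\varepsilon^{-2}\min\{\log(1/p),\log(w/(\varepsilon p))\}^2)$ factors. It matches $w$ to relative error $\varepsilon$, and it matches the loss distribution, in Wasserstein distance, to $\varepsilon$ times the expected loss. The size of the portfolio and its correlation matrix enter the bound only through $w$. For small $p$ and $\varepsilon$, we show that the worst-case order $\varepsilon^{-2}\log^2(1/p)$ is exact.

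## 1 INTRODUCTION

### 1.1 Modeling correlated defaults with finitely many factors

Take a portfolio of $n$ obligors and a centered Gaussian vector $(X_1,\dots,X_n)$ with unit variances. Obligor $k$ defaults when $X_k$ exceeds a threshold $u_k$, and then causes a loss $l_k\ge0$. Write $A=\{k:X_k>u_k\}$ for the default set and $L(A)=\sum_{k\in A}l_k$ for the loss. Blanchet, Liu, and Yang (2010) study the quantities
$$w=P(A\neq\emptyset),\qquad N=E(|A|\mid A\ne\emptyset),\qquad l=E(L(A)\mid A\neq\emptyset).$$
Their algorithm assumes that the latent variables form an *$m$-factor model*,
$$\hat X_k=\sum_{i=1}^m\sigma_i(k)Z_i,\qquad \sum_{i=1}^m\sigma_i^2(k)=1,\tag{1}$$
written here in standardized form, with $Z_1,\dots,Z_m$ independent standard Gaussian variables. They motivate (1) as a truncated Karhunen-Loève expansion. This leaves open how large $m$ must be for (1) to have nearly the same $w$, $N$, $l$ and loss distribution as a given portfolio.

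Suppose that the default probabilities are at most $1/2$, and let $p$ be the smallest. We show that relative accuracy $\varepsilon$ is reached with
$$m=O\Big(\varepsilon^{-2}\min\Big\{\log\frac1p,\ \log\frac{w}{\varepsilon p}\Big\}^2\Big)\tag{2}$$
factors, whatever the correlations (Theorem 8). The loadings are random, and the guarantee is for thresholds and exposures fixed before they are drawn.

The first term in the minimum is free of the portfolio size. For small $p$ and $\varepsilon$ it is optimal in the worst case (Theorem 10). The second term serves when defaults are rare. If the default probabilities are equal, then $w/p=n/N$, so the conditional expected number of defaults itself bounds the number of factors. In that case $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ factors suffice however high the threshold is.

Multifactor credit models are studied in Glasserman, Kang, and Shahabuddin (2008). Random projections preserve distances (Johnson and Lindenstrauss 1984), and Tanskanen, Lukkarinen, and Vatanen (2016) use them to preserve correlations in factor models. De et al. (2024) and Nadimpalli (2026) give size-free sparsifications of Gaussian suprema, with additive error.

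The closest results concern the multiplier bootstrap, where a sample covariance matrix of rank $m$ replaces the true one. Chernozhukov, Chetverikov, and Koike (2023) obtain absolute error $(\log^3n/m)^{1/2}\log m$ over rectangles when the smallest eigenvalue is bounded below. Relative errors appear in Zhang and Lu (2021), for levels $O(\sqrt{\log n})$, and in the preprints arXiv:2612.11551 and arXiv:2612.20356. The latter is uniform in the level under a condition on the correlations. The preprint arXiv:2612.24214 bounds absolute errors for degenerate matrices by Gaussian widths. These bounds concern maxima or rectangles, typically all at once, and involve $n$ or a Gaussian width. Ours treats one payoff at a time. In return it gives relative error for the whole loss distribution, with no condition on the size or the correlations.

Section 2 fixes the setting and collects the tools. Section 3 gives the construction and proves (2). Section 4 contains the lower bound and two examples with continuous fields.

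## 2 PROBLEM SETTING AND PRELIMINARIES

Write $X_k=\langle\theta_k,\xi\rangle$, where the $\theta_k$ are unit vectors in $\mathbb R^{n+1}$ and $\xi$ is standard Gaussian. Fix a unit vector $e_0$ orthogonal to every $\theta_k$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail. The letters $c,C$ denote positive absolute constants that may change between appearances. We work under two conditions.

1. Every $u_k$ is nonnegative. We put $u=\max_ku_k$ and $p=\bar\Phi(u)$.
2. The quantity of interest is $F(A)$, where $F$ is a *payoff*: a nondecreasing set function with $F(\emptyset)=0$ that is submodular, meaning that $F(A\cup\{k\})-F(A)$ is nonincreasing in $A\not\ni k$. We put $F_{\max}=F(\{1,\dots,n\})$.

The indicator $I(A\neq\emptyset)$, the loss $L(A)$ and the equity tranche loss $\min\{L(A),x\}$ are all payoffs.

### 2.1 Performance measure of a factor model

For laws on $[0,\infty)$, let
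$$W(\mu,\nu)=\int_0^\infty|\mu(y,\infty)-\nu(y,\infty)|\,dy$$
be the Wasserstein distance. It is jointly convex. It is at most the mean absolute difference under any coupling, and at least the difference between the expectations of any 1-Lipschitz function.

**Definition 1.** *A model $\hat X$, with default set $\hat A=\{k:\hat X_k>u_k\}$, is $\varepsilon$-accurate for $F$ if the laws of $F(\hat A)$ and $F(A)$ are within distance $\varepsilon EF(A)$.*

For $F(A)=I(A\ne\emptyset)$, this says that $|\hat w-w|\le\varepsilon w$.

### 2.2 Gaussian inequalities for payoffs

The first lemma lists standard facts. See Vershynin (2018) for (a)–(c) and Nelson (1973) for (d).

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector, and let $\Pi$ be a matrix with $m$ rows and independent standard Gaussian entries.*

*(a) (Slepian, Sudakov-Fernique.) For centered Gaussian vectors with unit variances, increasing the correlations does not increase the tail of the maximum. For all centered Gaussian vectors, decreasing the variances of the differences does not increase the expected maximum.*

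*(b) (Concentration.) If $g$ is $\lambda$-Lipschitz, then $P(g(\xi)>Eg(\xi)+x)\le e^{-x^2/2\lambda^2}$ for $x\ge0$. The mean and median of $g(\xi)$ differ by at most $\lambda$.*

*(c) (Random matrices.) If $D$ is a finite set of vectors of length at most $\eta$, then $E\max_{v\in D}|\Pi v|\le C(\sqrt m\,\eta+E\max_{v\in D}\langle v,\xi\rangle)$. On a fixed plane, the singular values of $\Pi/\sqrt m$ lie in $[2^{-1/2},2^{1/2}]$ with probability at least $1-Ce^{-cm}$.*

*(d) (Hypercontractivity.) Let $P(\xi\in G)=q$, and let $h(r)$ be the probability that two $r$-correlated copies of $\xi$ both lie in $G$. Then $h(r)=q^2+\sum_{j\ge1}h_jr^j$ with $h_j\ge0$, and $h(r)\le q^{2/(1+r)}$ for $0\le r\le1$.*

The next lemma controls a shift of the thresholds. For $F(A)=I(A\ne\emptyset)$, its monotonicity argument is known from anti-concentration (Chernozhukov, Chetverikov, and Kato 2015). The greedy increments of Edmonds (1970) extend it to all payoffs.

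**Lemma 2.** *Let $Y$ be a centered Gaussian vector with unit variances. Let $U\ge0$ and $v_k\le U$ for all $k$, and put $V(s)=EF(\{k:Y_k>v_k+s\})$.*

*(i) $V(0)\ge\bar\Phi(U)F_{\max}$.*

*(ii) For $s\ge0$, we have $V(s)\ge(1-(U+1)s-s^2)V(0)$ and $V(-s)\le e^{(U+1)s}V(0)$.*

*(iii) Let the vector $(b_k)$ be independent of $Y$, with identically distributed entries in $[0,\infty]$. Then $EF(\{k:Y_k>v_k+b_k\})\ge EV(b_1)$.*

**Proof of Lemma 2.** Given an ordering of the obligors, let $D_k$ be the increment of $F$ when $k$ is added to its predecessors. By submodularity,
$$F(S)\ge\sum_{k\in S}D_k\quad\text{for every }S,\tag{3}$$
with equality for initial segments. Any deterministic ordering gives (i).

Now order by decreasing $Y_k-v_k$, breaking ties by index. Then
$$V(s)=\sum_kE(D_k;\,Y_k>v_k+s).\tag{4}$$
Together with (3), this gives (iii).

Fix $k$ and write $Y_j=\rho_{jk}Y_k+Q_j$, with $Q$ independent of $Y_k$. Since $\rho_{jk}\le1$, raising $Y_k$ with $Q$ fixed shrinks the set of predecessors of $k$, and so does not decrease $D_k$. Hence $E(D_k\mid Y_k>x)$ is nondecreasing in $x$. Part (ii) now follows from (4), because $\varphi(x)/\bar\Phi(x)\le x_++1$. □

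The following is a version for payoffs of the comparison inequality of Gordon (1985).

**Lemma 3.** *In the setting of Lemma 2, put $\Psi(x)=EF(\{k:Y_k+x_k>v_k\})$. Let $(\gamma_k)_k$ be $\mathbb R^d$-valued, with coordinate processes that are independent copies of $Y$. Let $\phi:\mathbb R^d\to\mathbb R$ be $\lambda$-Lipschitz. Then*
$$E\Psi\big((\phi(\gamma_k)+\lambda\zeta)_k\big)\le E\Psi\big((\phi(\gamma_0)+\lambda Y'_k)_k\big),$$
*where $\zeta\sim N(0,1)$, $\gamma_0\sim N(0,I_d)$, a copy $Y'$ of $Y$, and $(\gamma_k)_k$ are independent.*

**Proof of Lemma 3.** The function $\Psi$ is bounded and continuous, and $\Psi(x\vee x')+\Psi(x\wedge x')\le\Psi(x)+\Psi(x')$. After mollifying, we may assume that $\Psi$ and $\phi$ are smooth and that $\partial_{jk}\Psi\le0$ for $j\ne k$.

The Gaussian arrays $(\gamma_k,\zeta)_k$ and $(\gamma_0,Y'_k)_k$ have equal diagonal covariance blocks. Their $(j,k)$ blocks differ by $(1-\rho_{jk})\,\mathrm{diag}(-I_d,1)$. By Gaussian interpolation, the left side minus the right side is an average of
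$$\frac12\sum_{j\ne k}(1-\rho_{jk})\,\partial_{jk}\Psi\cdot\big(\lambda^2-\langle\nabla\phi(y_j),\nabla\phi(y_k)\rangle\big)$$
over the interpolating arrays. This is nonpositive. □

The last tool combines the two-copy argument of Diaconis and Freedman (1984) with hypercontractivity. Klartag and Regev (2011) used hypercontractivity in a similar way to sample small sets by random subspaces.

**Lemma 4.** *In the setting of Lemma 1(d), let $e$ be uniform on the unit sphere of $\mathbb R^m$ and independent of $\Pi$. Then*
$$E\big|P(\Pi^{\mathsf T}e\in G\mid\Pi)-q\big|\le Cq\,(1+\log(1/q))/\sqrt m.$$

**Proof of Lemma 4.** Put $\Lambda=1+\log(1/q)$. The left side is at most $2q$, so we may assume $\Lambda\le\sqrt m$. The conditional probability has mean $q$ and second moment $Eh(\rho)$, where $\rho$ is the inner product of two independent copies of $e$. Since $\rho$ is symmetric, only even powers contribute. With $r=\max\{|\rho|,1/\Lambda\}$,
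$$\sum_{j\ge1}h_{2j}\rho^{2j}\le(\rho/r)^2h(r)\le q^2\Lambda^2\rho^2\exp(2+2\sqrt m|\rho|).$$
The variable $\sqrt m\rho$ has Gaussian tails uniformly in $m$, so the variance is at most $Cq^2\Lambda^2/m$. □

## 3 FACTOR REDUCTION OF A GAUSSIAN COPULA

### 3.1 Random loadings

A *block* is generated in three steps.

1. Simulate $m$ independent copies of $X$. Equivalently, form the vectors $\Pi\theta_k\in\mathbb R^m$, with $\Pi$ as in Lemma 1.
2. Take $\hat\theta_k=\Pi\theta_k/|\Pi\theta_k|$ as the loadings of obligor $k$.
3. Put $\hat X_k=\langle\hat\theta_k,Z\rangle$, where $Z$ is a standard Gaussian vector of factors.

The *one-block model* is $\hat X$. The *two-block model* is the sum of two independently generated blocks divided by $\sqrt2$, and has $2m$ factors. Once the loadings are drawn, both are of the form (1), so the individual default probabilities are exact.

One block is enough at moderate thresholds. At high thresholds we use each of two blocks to locate the defaults while the other is analyzed. This device is borrowed from the sample splitting used for the asymptotic equivalence of experiments (Nussbaum 1996).

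### 3.2 Accuracy of one block

The core lemma compares the two models given the value of one reference variable. For a unit vector $\theta_*$, define $X_*$ and $\hat X_*$ as for an obligor, and put
$$\rho_k=\langle\theta_k,\theta_*\rangle,\qquad s_k=\sqrt{1-\rho_k^2},\qquad Y_k=(X_k-\rho_kX_*)/s_k.$$

**Lemma 5.** *Fix $z\in\mathbb R$, $B\ge1$, thresholds $t_k$, and a set $S$ of obligors, each satisfying*
$$s_k>0,\qquad t_k\ge0,\qquad|\rho_kt_k-z|\le Bs_k,\qquad s_kt_k\le B.\tag{5}$$
*Let $\nu$ be the law of $F(\{k\in S:X_k>t_k\})$ given $X_*=z$, and let $V$ be its mean. Let $\hat\nu$ be the law of $F(\{k\in S:\hat X_k>t_k\})$ given $\Pi$ and $\hat X_*=z$. If $m\ge CB^4$, then*
$$EW(\hat\nu,\nu)\le CB^2m^{-1/2}V+F_{\max}P(\mathcal B),$$
*where $\mathcal B$ is the event that $Y_k>\sqrt m$ for some $k\in S$ with $\rho_k\ne0$.*

**Proof of Lemma 5.** All indices range over $S$. Put $\delta=B^2/\sqrt m$, which is below a small absolute constant, and
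$$\alpha_k=(\rho_kt_k-z)/s_k,\qquad\beta_k=s_kt_k,\qquad v_k=\rho_k\alpha_k+\beta_k.$$
Then $|\alpha_k|\le B$, $0\le\beta_k\le B$ and $|v_k|\le2B$. Given $X_*=z$, the event $X_k>t_k$ is $Y_k>v_k$.

*Step 1: a coupling.* Write $\theta_k=\rho_k\theta_*+s_k\theta_k'$ and $\Pi\theta_*=r\omega$, with $|\omega|=1$ and $r>0$. Given $\hat X_*=z$, we have $Z=z\omega+Re$, where $R\sim\chi_{m-1}$ and $e$ is a uniform unit vector in $\omega^\perp$. Decompose
$$\Pi\theta'_k=a_k\omega+Y_ke+c_k,\qquad c_k\in\{\omega,e\}^\perp\cong\mathbb R^{m-2}.$$
By rotation invariance, $r,R,a,Y,c$ are independent. Each of $a$, $Y$ and the $m-2$ independent coordinate processes of $c$ has the law of the original $Y$, which justifies the notation. Thus $F(A_0)$ has law $\nu$, where $A_0=\{k:Y_k>v_k\}$.

Drop the index $k$ for the moment, and put $h=\rho r+sa$ and $q=(Y^2+|c|^2)^{1/2}$. The obligor belongs to $\hat A_0=\{k:\hat X_k>t_k\}$ exactly when
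$$\Gamma(Y):=RY+\frac{zh}{s}-\frac ts\sqrt{h^2+s^2q^2}>0.$$
The identity $h^2+s^2q^2=(\rho h+s^2q)^2+s^2(h-\rho q)^2$ gives
$$\Gamma(Y)=R(Y-v)-\alpha\rho(r-R)-\alpha sa-\beta(q-R)-\mathcal E.\tag{6}$$
Here $\mathcal E\ge0$ always, and $\mathcal E\le\beta(h-\rho q)^2/(2(\rho h+s^2q))$ when the denominator is positive.

*Step 2: a sandwich.* Put $\kappa=8B/\sqrt m$ and
$$\Delta_k=1+|r-\sqrt m|+|R-\sqrt m|+|a_k|+\big||c_k|-\sqrt m\big|.$$
The $\Delta_k$ are identically distributed and independent of $Y$. By Lemma 1(b), they have Gaussian tails with absolute constants. Define
$$A^+=\{k:Y_k>v_k-\kappa\Delta_k\},\qquad A^-=\{k:Y_k>v_k+\kappa\Delta_k,\ \Delta_k\le\sqrt m/8\}.$$
Clearly $A^-\subset A_0\subset A^+$. Since $q\ge|c|$, (6) gives $\Gamma(Y)\le R(Y-v)+2B\Delta$. Hence $\hat A_0\subset A^+$ when $R\ge\sqrt m/2$.

For the other inclusion, suppose that $\Delta\le\sqrt m/8$. Then $R$, $|c|$ and $\rho h+s^2q$ are at least $\sqrt m/2$. At the point $Y=v+\kappa\Delta$ we have $|Y|\le3B$, so $q-|c|\le9\delta\le1$. It follows that $|h-\rho q|\le\Delta$ and $\mathcal E\le B\Delta$. Therefore
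$$\Gamma(v+\kappa\Delta)\ge R\kappa\Delta-3B\Delta>0.$$
The derivative $\Gamma'(Y)=R-\beta Y/\sqrt{h^2+s^2q^2}$ is positive for $Y\le\sqrt m$, and for all $Y$ if $s=1$. Hence $A^-\subset\hat A_0$ outside $\mathcal B$.

*Step 3: the width of the sandwich.* Apply Lemma 2(iii) and then (ii), with $U=2B$. Take $b_k=\kappa\Delta_k$ if $\Delta_k\le\sqrt m/8$, and $b_k=\infty$ otherwise. This gives
$$EF(A^-)\ge(1-C\delta)V.$$

Given $r$ and $R$, we have $\kappa\Delta_k=\phi(a_k,c_k)$, where $\phi$ does not depend on $k$ and is $\lambda$-Lipschitz with $\lambda=2\kappa$. Apply Lemma 2(ii) to the thresholds $v_k-\kappa\Delta_k\le2B$, and then Lemma 3:
$$(1-C\delta)\,EF(A^+)\le E\Psi\big((\kappa\Delta_k+\lambda\zeta)_k\big)\le E\Psi\big((\kappa\Delta_0+\lambda Y_k')_k\big).$$
Here $\Delta_0$ has the common law of the $\Delta_k$. Now $Y+\lambda Y'$ has the law of $\sqrt{1+\lambda^2}\,Y$, and
$$(v_k-\kappa\Delta_0)/\sqrt{1+\lambda^2}\ge v_k-\kappa\Delta_0-B\lambda^2.$$
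By Lemma 2(ii), the last expectation is at most $V\,E\exp(3B(\kappa\Delta_0+B\lambda^2))\le(1+C\delta)V$.

By Lemma 2(i), the event $R<\sqrt m/2$ contributes at most $F(S)e^{-cm}\le Ve^{-cm}/\bar\Phi(2B)\le C\delta V$. Altogether,
$$E|F(\hat A_0)-F(A_0)|\le C\delta V+F_{\max}P(\mathcal B).\tag{7}$$

*Step 4: fixing the loadings.* Let $\tilde\nu$ be the law of $F(A_0)$ given $\Pi$. Given $\Pi\theta_*$, the map $\Pi$ restricted to $\theta_*^\perp$ and projected on $\omega^\perp$ is a standard Gaussian matrix with $m-1$ rows. Thus Lemma 4 applies to each event $\{F(A_0)>y\}$. Integrate over $y\in[0,F(S)]$, and use the concavity of $q(1+\log(1/q))$ and Lemma 2(i). We obtain
$$EW(\tilde\nu,\nu)\le CV\big(1+\log(F(S)/V)\big)/\sqrt m\le C\delta V.$$
Since (7) bounds $EW(\hat\nu,\tilde\nu)$, the lemma follows. □

### 3.3 Localization at high thresholds and the main theorem

For the next two lemmas, fix $K\ge1+\log(w/p)$ and assume that $u^2\ge C_*K$. The absolute constant $C_*$ is large and is chosen after the other constants in these lemmas. Put
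$$\eta=\sqrt K/u,\qquad \ell=K/u=\sqrt K\eta=u\eta^2.$$

Let $\mathcal N$ index a maximal $\eta$-separated subset of $\{\theta_k\}$. Partition the obligors into cells $T_j\ni j$, for $j\in\mathcal N$, with $|\theta_k-\theta_j|\le\eta$ on $T_j$. Give each $j\in\mathcal N$ a *companion* $j^*$, with
$$\theta_{j^*}=\sqrt{1-\eta^2}\,\theta_j+\eta e_0.$$
The companions will be the reference vectors in Lemma 5. They ensure that $s_k\ge\eta$ for every obligor.

Call a family $\vartheta$ of unit vectors, indexed by the obligors and companions, *regular* if it has the following two properties.

- Distances among net points and companions are within a factor 2 of those for $\theta$.
- For each $j\in\mathcal N$, we have $\max_{T_j}|\vartheta_k-\vartheta_j|\le C_0\eta$ and $E\max_{T_j}|\langle\vartheta_k-\vartheta_j,\xi\rangle|\le C_0\ell$.

**Lemma 6.** *For a suitable absolute constant $C_0$, we have $|\mathcal N|\le e^{C_0K}$, and $\theta$ is regular. If $m\ge CK$, then $\hat\theta$ is regular with probability at least $0.99$.*

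**Proof of Lemma 6.** Since $\varphi/\bar\Phi\ge u/2$ on $[u/2,u]$, we have $\bar\Phi(u-4\ell)\ge e^{2K}p>2w$. Hence
$$\bar\Phi(x)\le2w\quad\text{implies}\quad x\ge u-4\ell.\tag{8}$$
In particular, every $u_k$ lies in $[u-4\ell,u]$.

Distinct net points have correlation at most $1-d$, where $d=\eta^2/2$. Let $M$ be the median of the maximum of $|\mathcal N|$ independent standard Gaussian variables. Slepian's inequality, with an equicorrelated comparison vector, gives
$$2w\ge\bar\Phi\big((u-\sqrt d\,M)/\sqrt{1-d}\big).$$
By (8), $M\le C\sqrt K$, so $\log|\mathcal N|\le CK$.

On $T_j$, write $X_k=r_kX_j+Q_k$, where $Q$ is independent of $X_j$ and $1-d\le r_k\le1$. Let $M'\ge0$ be the median of $\max_{T_j}Q_k$. A default occurs if $\max Q_k\ge M'$ and $X_j>u+\ell-M'$. Thus (8) gives $M'\le5\ell$. By Lemma 1(b) and symmetry, $E\max_{T_j}|X_k-X_j|\le C\ell$. So $\theta$ is regular.

For $\hat\theta$, we use the inequality
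$$|x-y|^2\ge|x||y|\,\big|x/|x|-y/|y|\big|^2.\tag{9}$$
Suppose that $\Pi/\sqrt m$ has singular values in $[2^{-1/2},2^{1/2}]$ on a plane. Applying (9) to this map and to its inverse shows that $\theta\mapsto\hat\theta$ changes distances between unit vectors of the plane by a factor of at most 2. Lemma 1(c) and a union bound over $e^{CK}$ planes give the first property.

Next consider the two functions
$$m^{-1/2}\max_{T_j}|\Pi(\theta_k-\theta_j)|\quad\text{and}\quad m^{-1/2}E_Z\max_{T_j}\langle\Pi(\theta_k-\theta_j),Z\rangle$$
of $\Pi$. Their means are at most $C\eta$, by Lemma 1(c), and $C\ell$, by conditioning on $Z$. Their Lipschitz constants are at most $\eta/\sqrt m$ and $\eta$. By Lemma 1(b), with probability $0.995$ they are at most $C\eta$ and $C\ell$ for all $j$ at once.

On these events $|\Pi\theta_k|\ge\sqrt m/2$ for every $k$. By (9), normalizing the vectors $\Pi\theta_k/\sqrt m$ then at most doubles their distances. The Sudakov-Fernique inequality and symmetry give the second property. □

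Now let $X^{(1)}$ and $X^{(2)}$ be independent Gaussian vectors with regular loadings $\vartheta^{(1)}$ and $\vartheta^{(2)}$. Let defaults be determined by $\bar X=(X^{(1)}+X^{(2)})/\sqrt2$. Put
$$\tau=\arg\max_{j\in\mathcal N}X_j^{(1)},\qquad\theta_*=\theta_{\tau^*},\qquad z=X^{(2)}_{\tau^*},\qquad t_k=\sqrt2u_k-X^{(1)}_k.\tag{10}$$
Obligor $k$ defaults exactly when $X_k^{(2)}>t_k$. The numbers $\rho_k$ and $s_k$ are always computed from the original vectors $\theta_k$ and $\theta_*$.

**Lemma 7.** *Let $B=C\sqrt K$, with $C$ a suitable absolute constant. Outside an event of probability at most $e^{-K}p$, every defaulting obligor satisfies (5) and $|X_k^{(2)}-\rho_kz|\le Bs_k$.*

**Proof of Lemma 7.** Fix $j\in\mathcal N$. By Lemma 6, it suffices to bound the probability of a violation in $T_j$ by $e^{-(C_0+1)K}p$. We choose large absolute constants $L_1,L_2,L_3,C_*$, in this order.

First we confine $\bar X_j$ to the window $|\bar X_j-u|\le L_1\ell$. It lies above the window with probability at most $e^{-L_1K}p$. On $T_j$, write $\bar X_k=r_k\bar X_j+Q_k$, with $Q$ independent of $\bar X_j$. Regularity gives $r_k\in[1/2,1]$, $\mathrm{Var}\,Q_k\le C\eta^2$ and $E\max Q_k\le C\ell$.

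If $\bar X_j=u-x$ with $x\ge L_1\ell$, a default in $T_j$ requires $\max Q_k>x/2-4\ell$. By Lemma 1(b), this has probability at most $e^{-cx^2/\eta^2}\le e^{-2ux}$. Since $\varphi(u-x)\le\varphi(u)e^{ux}$, these values of $\bar X_j$ contribute at most
$$\varphi(u)\int_{L_1\ell}^\infty e^{-ux}dx\le2e^{-L_1K}p.$$

The window has probability at most $e^{2L_1K}p$. Condition on $\bar X_j=y$ within it. For any index $i$ and $b\in\{1,2\}$, put $d=|\vartheta_i^{(b)}-\vartheta_j^{(b)}|$. Then $X_i^{(b)}-X_j^{(b)}$ has conditional mean $-yd^2/(2\sqrt2)$ and conditional variance at most $d^2$. Consider three events.

(a) $|X_j^{(1)}-X_j^{(2)}|>u/2$. The difference is independent of $\bar X_j$, so this has probability at most $2e^{-C_*K/16}$.

(b) $X_i^{(1)}\ge X_j^{(1)}$ for some $i\in\mathcal N$ with $|\theta_i-\theta_j|>L_2\eta$. This has conditional probability at most $|\mathcal N|e^{-cL_2^2K}$.

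(c) Either $|X_{i^*}^{(2)}-X_j^{(2)}|>L_3\ell$ for some $i\in\mathcal N$ with $|\theta_i-\theta_j|\le L_2\eta$, or $|X_k^{(b)}-X_j^{(b)}|>L_3\ell$ for some $k\in T_j$ and some $b$. By regularity and Lemma 1(b), this has conditional probability at most $C|\mathcal N|e^{-c(L_3/L_2)^2K}$.

With the stated order of choices, all these contributions sum to at most $e^{-(C_0+1)K}p$.

Suppose that $\bar X_j$ is in the window and that none of (a)–(c) occurs. Let $k\in T_j$. Then $|\theta_\tau-\theta_j|\le L_2\eta$, so $1-\rho_k\le C\eta^2$ and $\eta\le s_k\le C\eta$. Moreover, $X_j^{(2)}=\sqrt2y-X_j^{(1)}$ lies in $[u/3,3u/2]$, and each of $t_k$, $z$ and $X_k^{(2)}$ is within $C\ell$ of it. Hence
$$0\le t_k\le2u,\qquad|\rho_kt_k-z|\le C\ell,\qquad|X_k^{(2)}-\rho_kz|\le C\ell.$$
Since $\ell/\eta=u\eta=\sqrt K$, the conclusion follows. □

We can now state the main result.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Assume Condition 1, let $0<\varepsilon\le1/3$, and let*
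$$m\ge C\varepsilon^{-2}\min\Big\{\log\frac1p,\ \log\frac w{\varepsilon p}\Big\}^2.$$
*One of the two models of Section 3.1, chosen according to $w$, $p$ and $\varepsilon$ only, satisfies the following. For each fixed payoff $F$, it is $\varepsilon$-accurate for $F$ with probability at least $0.9$ over the loadings.*

**Proof of Theorem 8.** Put $V=EF(A)$. By Lemma 2(i), $pF_{\max}\le V$.

*One block.* Let $m\ge C(1+u)^4$. Use Lemma 5 with $\theta_*=e_0$, $t_k=u_k$, $B=1+u+|z|$, and $S$ the whole portfolio. All $\rho_k$ vanish, so $\mathcal B$ is empty and $\nu$ is the law of $F(A)$ for every $z$. The lemma applies when $|z|\le cm^{1/4}$. The remaining values of $z$ contribute at most $2e^{-c\sqrt m}V/p\le CV/\sqrt m$. Integrating over $z\sim N(0,1)$ and using convexity, the distance between the laws of $F(\hat A)$ and $F(A)$ has expectation at most
$$C(1+u)^2V/\sqrt m.\tag{11}$$

*Two blocks.* Let $K\ge1+\log(w/p)$, $u^2\ge C_*K$ and $m\ge CK^2$. Write $\mu(\vartheta,\vartheta')$ for the law of the payoff when the two blocks have loadings $\vartheta$ and $\vartheta'$, and write $V(\vartheta,\vartheta')$ for its mean. Both are symmetric in their arguments, and $\mu(\theta,\theta)$ is the law of $F(A)$. We claim that, for every fixed regular $\vartheta$,
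$$E\big[W(\mu(\vartheta,\hat\theta),\mu(\vartheta,\theta));\ \hat\theta\text{ regular}\big]\le\frac{CK}{\sqrt m}V(\vartheta,\theta)+3e^{-K}V.\tag{12}$$

To prove this, use the notation (10), and let $S$ be the set of obligors satisfying (5). It is a function of $(X^{(1)},z)$. The law of this pair does not depend on the loadings of the second block, because $z$ is standard Gaussian given $X^{(1)}$.

By Lemma 7, counting only defaults in $S$ moves each of the two laws in (12) by at most $e^{-K}pF_{\max}\le e^{-K}V$. After this change, apply Lemma 5 for each value of $(X^{(1)},z)$, and average using the convexity of $W$. The first term of Lemma 5 gives the first term of (12).

For the second term, an obligor in $S$ with $Y_k>\sqrt m>2B$ defaults in the model $(\vartheta,\theta)$ and violates the last inequality of Lemma 7. So the average of $F_{\max}P(\mathcal B)$ is at most $e^{-K}V$. This proves (12).

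Apply (12) with $\vartheta=\theta$, together with Lemma 6 and Markov's inequality. With probability at least $0.98$, the first random family $\hat\theta^{(1)}$ is regular and
$$W\big(\mu(\hat\theta^{(1)},\theta),\mu(\theta,\theta)\big)\le C(K/\sqrt m+e^{-K})V.$$
In that case $V(\hat\theta^{(1)},\theta)\le CV$. Now repeat the argument with $\vartheta=\hat\theta^{(1)}$ and the second random family. For an absolute constant $C_1\ge1$, with probability at least $0.96$,
$$W\big(\mu(\hat\theta^{(1)},\hat\theta^{(2)}),\mu(\theta,\theta)\big)\le C_1(K/\sqrt m+e^{-K})V.\tag{13}$$

*Conclusion.* Take $K=\log(2C_1w/(\varepsilon p))$, and recall that $(1+u)^2$ is comparable to $\log(1/p)$. If $u^2<C_*K$, then $(1+u)^2$ is at most a constant times the minimum in the theorem. Use one block, (11) and Markov's inequality. If $u^2\ge C_*K$, then $K$ is at most a constant times that minimum. Use two blocks and (13). □

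**Corollary 9.** *Under the assumptions of Theorem 8, fix the exposures $l_k$. There is a model with at most $2m$ factors that is $\varepsilon$-accurate for the loss and satisfies*
$$|\hat w/w-1|\le\varepsilon,\qquad|\hat N-N|\le2\varepsilon N,\qquad|\hat l-l|\le2\varepsilon l.$$
*Its loss distribution given at least one default is within distance $3\varepsilon l$ of the true one.*

**Proof of Corollary 9.** With probability at least $0.8$, the model is $\varepsilon$-accurate for both $I(A\ne\emptyset)$ and $L(A)$. The individual default probabilities are exact, so $\hat N\hat w=Nw$ and $\hat l\hat w=lw=EL(A)$. By the integral formula for $W$, the conditional laws are within distance $\varepsilon l+lw\,|1/\hat w-1/w|\le3\varepsilon l$. □

## 4 LOWER BOUND AND EXAMPLES

Factor models in practice often include idiosyncratic terms:
$$\hat X_k=\langle a_k,Z\rangle+\sqrt{1-|a_k|^2}\,\zeta_k,\qquad Z\sim N(0,I_m),\tag{14}$$
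where the $\zeta_k$ are further independent standard Gaussian variables. The second part of the next theorem shows that these terms do not improve the worst case.

**Theorem 10.** *There are absolute constants $c,p_0,\varepsilon_0>0$ with the following property. Let $p\le p_0$, let $\varepsilon\le\varepsilon_0$, and let $n\ge2/(p\varepsilon^2)$ be even. Give every obligor default probability $p$. Then*
$$m\ge c\,\varepsilon^{-2}\log^2(1/p)$$
*in each of the following cases.*

*(i) The obligors are independent, and some model (1) is $\varepsilon$-accurate for $F(A)=|A|$.*

*(ii) The portfolio consists of $n/2$ independent pairs of perfectly correlated obligors, and some random model (14) is, for each fixed payoff, $\varepsilon$-accurate with probability at least $0.9$.*

**Proof of Theorem 10.** In both cases there is a model (14) that is $\varepsilon$-accurate for $|A|$ and has $|a_k|\ge1/2$ for at least half of the obligors. This is clear in case (i).

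In case (ii), call a pair good if the model is $\varepsilon$-accurate for the indicator of a default in that pair. By Markov's inequality, with probability at least $0.7$ the model is accurate for $|A|$ and at least half of the pairs are good. If a pair has model correlation at most $1/2$, its joint default probability is at most $\bar\Phi(2u/\sqrt3)\le p/2$, so it is not good. Hence both members of a good pair have $|a_k|\ge1/2$.

By adding unused factors, we may assume that $m$ exceeds a large absolute constant. This does not affect the conclusion when $\varepsilon_0$ is small. Put
$$G=\{|Z|^2>m\},\qquad\pi(x)=P(m-x^2<\chi^2_{m-1}\le m),\qquad\delta=\min\{1,u^2/\sqrt m\}.$$
The density of $\chi_{m-1}^2$ is at most $C/\sqrt m$, and it is at least $c/\sqrt m$ on $[m-\sqrt m,m]$. Thus $c\min\{1,x^2/\sqrt m\}\le\pi(x)\le Cx^2/\sqrt m$.

Let $Z_{(k)}$ be the component of $Z$ along $a_k$, or along any fixed direction if $a_k=0$. Then
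$$P(G\mid\hat X_k>u)-P(G)=E\big(\pi(Z_{(k)})\mid\hat X_k>u\big)-E\pi(Z_{(k)}).$$
This is always at least $-C/\sqrt m$. If $|a_k|\ge1/2$, then $Z_{(k)}\ge u/2$ with conditional probability at least $1/2$, so it is at least $c\delta-C/\sqrt m$. Since $u$ and $m$ are large, summing over $k$ gives
$$E(|\hat A|-np)_+\ge E(|\hat A|-np;\,G)\ge c\,\delta\,np.$$
In the true portfolio, $E(|A|-np)_+\le\sqrt{2np}\le\varepsilon np$. The function $x\mapsto(x-np)_+$ is 1-Lipschitz, so accuracy forces $c\delta\le2\varepsilon$. For small $\varepsilon_0$, this means $m\ge cu^4/\varepsilon^2$. □

Theorems 8 and 10 identify the worst-case number of factors as $\Theta(\varepsilon^{-2}\log^2(1/p))$ for small $p$ and $\varepsilon$. The portfolios in Theorem 10 have $w$ close to one. We do not know whether the second term in (2) is also sharp when $w$ is small.

**Example 11** (Hölder fields). *Let $f$ be a continuous centered Gaussian field of unit variance on a compact set $T\subset\mathbb R^d$, with $E(f(s)-f(t))^2\le M|s-t|^{2H}$. Let the loss be a finite measure of the set $\{t:f(t)>u\}$. For each $u\ge2$ and $0<\varepsilon\le1/3$, there is a unit-variance field $\sum_i\sigma_i(t)Z_i$, with Hölder continuous loadings and $O(\varepsilon^{-2}\log^2(u/\varepsilon))$ factors, that is $\varepsilon$-accurate for both the default indicator and the loss. The implied constant depends only on $T$, $M$ and $H$.*

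To see this, note that $w=O(u^{d/H}\bar\Phi(u))$ (Piterbarg 1996, Theorem 8.1). So $\log(w/p)=O(\log u)$, uniformly over finite subsets of $T$. Take partitions of $T$ with mesh tending to zero. Place one obligor in each cell, with the measure of the cell as its exposure. Along a subsequence, Theorem 8 uses the same number of blocks.

Build all these models from the same independent copies of $f$. The copies are almost surely Hölder of order $H/2$. A block of $m>2d/H$ copies almost surely has no common zero, by a union bound over fine nets. The normalized loadings are therefore Hölder on $T$.

With probability at least $0.8$, both accuracy bounds hold for infinitely many of the partitions. They pass to the limit, because the paths are continuous and each marginal law is atomless.

**Example 12** (Karhunen-Loève truncation). *On the circle, let*
$$f(t)=\frac{\sqrt6}{\pi}\sum_{j\ge1}\frac{Z_j\cos jt+Z_j'\sin jt}{j}.$$
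*Truncating this expansion needs at least $cu^2$ terms to recover $w$ within a factor 2 for large $u$, even after rescaling to unit variance. For fixed $\varepsilon$, Example 11 needs $O(\log^2u)$ factors.*

Here $1-Ef(0)f(t)\sim3|t|/\pi$, so Pickands' theorem gives $w=\Theta(u^2\bar\Phi(u))$. The rescaled truncation at $j=J$ has second spectral moment $O(J)$. By Rice's formula, its exceedance probability is $O(u\sqrt J\,\bar\Phi(u))$. Both classical results are in Piterbarg (1996).
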